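\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Functional high-index saddle dynamics for non-convex elliptic optimal control: A short proof of the linear stability criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The functional high-index saddle dynamics (FHiSD) of Du, Liu, Zhang and Zheng searches for saddle points of a $C^3$ functional on $H_0^1(\Omega)$. Their main theorem characterizes its linearly exponentially stable stationary states, assuming that the Hessian has an $L^2$ eigenbasis and that the coupling operators of the linearization are bounded on $L^2$. We prove this characterization by one rescaling and one energy inequality. The criterion is that the $k$ search directions are eigenfunctions at a critical point and that $\mu_1<\dots<\mu_k<0<\inf_{m>k}\mu_m$. The strict ordering and the gap are tacit in the original theorem, and both are necessary. Our argument needs the coupling to be bounded only in the energy norm of the Hessian. For the $H^1$-regularized semilinear elliptic control problem that motivated the FHiSD, this follows from differentiability. The application therefore needs no adjoint equation, no formula or estimate for the third derivative, and no $L^\infty$ assumption on the directions.
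\end{abstract}

\noindent\textbf{Keywords:} saddle dynamics, linear stability, energy estimate, non-convex optimal control

\noindent\textbf{MSC Classification:} 49M41, 65K10, 37L15

\section{Introduction}

\subsection{Motivations}
A non-convex control problem can have many local minima, and its saddle points offer a way of passing between them. The high-index saddle dynamics (HiSD) of Yin, Zhang and Zhang \cite{YZZ} computes saddle points by reflecting the gradient flow in $k$ moving directions. Du, Liu, Zhang and Zheng \cite{DLZZ} introduced a version on $H_0^1(\Omega)$, the functional HiSD (FHiSD), and used it to construct control landscapes. The method rests on \cite[Theorem 3.2]{DLZZ}, which relates the linearly stable states of the FHiSD to saddle points of index $k$. This work gives a simpler proof of that theorem and of its application to optimal control \cite[Theorem 4.3]{DLZZ}.

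We recall the terminology. A critical point of a functional $J$ is a zero of $J'$. It is non-degenerate if zero is not an eigenvalue of the Hessian. As in the proof in \cite{DLZZ}, its index is the number of negative eigenvalues, counted with multiplicity. For the control problem this equals the Morse index, the largest dimension of a subspace on which the Hessian is negative definite.

In Euclidean space the Jacobian of the HiSD is block triangular, so stability can be read from the diagonal blocks \cite[Theorem 1]{YZZ}. In function spaces the off-diagonal blocks must also be controlled. The proof in \cite{DLZZ} assumes that they are bounded on $L^2$, constructs a solution operator for each diagonal block, and estimates Duhamel integrals by induction. To verify the assumption for the control problem, it computes the third derivative of the reduced cost and bounds its five terms. Lin, Yin and Zhang \cite[Theorem 2.5]{LYZ} treat a Hilbert-manifold version with a bounded Jacobian, again by variation of constants. Shi, Zhang, Zheng and Zhu \cite{SZZZ} use energy methods to prove nonlinear stability of the position and the unstable subspace in $\mathbb R^N$.

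Our starting point is that the size of the off-diagonal blocks does not matter. Multiplying the $i$th unknown by $\varepsilon^i$ preserves the diagonal and multiplies every other block by a factor of at most $\varepsilon$. The dissipation of the diagonal then absorbs the coupling, even when the coupling has the same differential order. Both ingredients are known. The scaling is the classical construction of a Lyapunov norm for a linear sink \cite[Chapter 7]{HS}, and the stability of weakly coupled coercive forms appears in Cardanobile and Mugnolo \cite[Remark 2.5]{CM}. What we add is their application to the FHiSD in the energy space of the Hessian.

\subsection{Non-convex optimal control model}
Let $\Omega\subset\mathbb R^n$, $1\le n\le3$, be a bounded domain with $C^{1,1}$ boundary $\Gamma$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ for duality pairings extending $(\cdot,\cdot)$. The space $V:=H_0^1(\Omega)$ carries the $H^1$ norm. Given $y_d\in L^2$ and $\lambda>0$, the problem of \cite{DLZZ} is
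\begin{equation}\label{eq:cost}
\min_{u\in V}\ \hat J(u):=\frac12\|y-y_d\|^2+\frac\lambda2\|u\|_V^2,
\end{equation}
where the state $y$ solves
\begin{equation}\label{eq:state}
\mathcal Ay+d(x,y)=g(x,u)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.
\end{equation}
The operator $\mathcal Ay=-\sum_{i,j}\partial_{x_i}(a_{ij}\partial_{x_j}y)+cy$ is symmetric, uniformly elliptic and coercive on $V$, with $a_{ij}\in C^1(\overline\Omega)$ and $c\in L^\infty$. The hypotheses on $d$ and $g$ are listed in Section~\ref{sec:control}.

\subsection{Contributions of the work}
We obtain two results, both concerning the linearized dynamics.
\begin{itemize}
\item Theorem~\ref{thm:main} proves the stability criterion for a $C^3$ functional whose Hessian has an $L^2$ eigenbasis and whose coupling operators are bounded in the energy norm. These hypotheses follow from those of \cite[Theorem 3.2]{DLZZ}. One inequality replaces the solution operators, the convolution estimates and the induction. We also prove the converse in full and identify the supremum of the decay rates. Our statement includes the eigenvalue ordering and the spectral gap that \cite{DLZZ} uses in its proof but leaves out of its statement. Without them the equivalence is false (Remark~\ref{rem:reading}).

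\item Theorem~\ref{thm:control} applies the criterion to \eqref{eq:cost}--\eqref{eq:state} under the assumptions of \cite{DLZZ} on $d$ and $g$. We use only that $\hat J$ is $C^3$ and that its Hessian satisfies a G\aa rding inequality. The derivative formulas in \cite[Theorem 4.1 and Appendix]{DLZZ}, the auxiliary estimates in \cite[Lemma 4.2]{DLZZ}, and the third-derivative bounds and $L^\infty$ hypothesis in \cite[Theorem 4.3]{DLZZ} are no longer needed.
\end{itemize}

Section~\ref{sec:control} establishes the two properties of $\hat J$ just mentioned. Section~\ref{sec:fhisd} contains the main theorem and can be read on its own. Section~\ref{sec:application} combines the two, and Section~\ref{sec:conclusion} concludes.

\section{Analysis of optimal control}\label{sec:control}
The arguments of this section are standard in semilinear control, cf.\ \cite[Chapter 4]{Tr}. We include them so that no result of \cite{DLZZ} has to be quoted. Let $d,g:\Omega\times\mathbb R\to\mathbb R$ be measurable in the first variable and $C^3$ in the second. All conditions are understood for a.e.\ $x$.

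\medskip
\noindent\textbf{Assumption A.} We have $d_y\ge0$, and $D_y^jd$ is bounded on $\Omega\times[-\tau,\tau]$ for $0\le j\le3$ and every $\tau>0$.

\medskip
\noindent\textbf{Assumption B.} We have $g(\cdot,0)\in L^2$. For $1\le j\le3$, the derivative $D_u^jg$ is bounded on every $\Omega\times[-\tau,\tau]$ if $n=1$, and on $\Omega\times\mathbb R$ if $n=2,3$.

\begin{remark}
These conditions follow from Assumptions A--C of \cite{DLZZ}, since a Lipschitz bound on one derivative is a bound on the next.
\end{remark}

Set $r:=8/5$ and $W:=W^{2,r}(\Omega)\cap W_0^{1,r}(\Omega)$. Let $Z:=L^\infty$ if $n=1$ and $Z:=L^5$ if $n=2,3$. The Sobolev and Rellich theorems give $W\hookrightarrow V\cap L^\infty$ and $L^r\hookrightarrow V'$, and show that $V\hookrightarrow Z$ is compact.

\subsection{Well-posedness of state equation}

\begin{lemma}\label{lem:nem}
Under Assumptions A and B, the maps $\mathcal D(y):=d(\cdot,y)$ and $\mathcal G(u):=g(\cdot,u)$ belong to $C^3(L^\infty,L^r)$ and $C^3(Z,L^r)$, respectively.
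\end{lemma}

\begin{proof}
Put $T_j(u)[\phi_1,\dots,\phi_j]:=D_u^jg(\cdot,u)\phi_1\cdots\phi_j$, so that $T_0=\mathcal G$ maps $Z$ into $L^r$. Let $1\le j\le 3$. Since $\frac1r=\frac1{40}+\frac35$, H\"older's inequality shows that $T_j(u):Z^j\to L^r$ is bounded and that
\[
\|T_j(\tilde u)-T_j(u)\|_{\mathrm{op}}\le C\|D_u^jg(\cdot,\tilde u)-D_u^jg(\cdot,u)\|_{L^{40}}.
\]
The right side tends to zero as $\tilde u\to u$ in $Z$, by dominated convergence along a.e.\ convergent subsequences. Hence $T_j$ is continuous, and the pointwise identity
$T_{j-1}(u+\phi)-T_{j-1}(u)=\int_0^1T_j(u+\theta\phi)[\phi,\cdot]\,d\theta$
gives $T_{j-1}'=T_j$. The same argument applies to $d$, with $L^\infty$ in place of $Z$.
\end{proof}

\begin{lemma}\label{lem:state}
Under Assumption A, $\Psi(y):=\mathcal Ay+\mathcal D(y)$ is a $C^3$ diffeomorphism of $W$ onto $L^r$.
\end{lemma}

\begin{proof}
By linear elliptic theory, $\mathcal A_0:=\mathcal A-c$ is an isomorphism of $W$ onto $L^r$ \cite[Theorem 9.15]{GT}. We claim that
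\begin{equation}\label{eq:sup}
\|y\|_{L^\infty}\le C\|(\mathcal A+b)y\|_{L^r}\qquad\text{for }y\in W,\ 0\le b\in L^\infty,
\end{equation}
with $C$ independent of $b$. Let $f=(\mathcal A+b)y$. Coercivity gives $\|y\|_V\le C\|f\|_{L^r}$. The function $\bar y:=\mathcal A_0^{-1}|f-cy|$ is nonnegative by the weak maximum principle, so $(\mathcal A_0+b)(\bar y\pm y)\ge0$. The same principle gives $|y|\le\bar y$, and \eqref{eq:sup} follows from $W\hookrightarrow L^\infty$.

By \eqref{eq:sup}, $\Psi'(y)=\mathcal A+d_y(\cdot,y)$ is injective. It is a compact perturbation of $\mathcal A_0$, hence invertible. Thus $\Psi$ is a local $C^3$ diffeomorphism and has open range. Next, $\Psi(y)-\Psi(\tilde y)=(\mathcal A+b)(y-\tilde y)$ for some bounded $b\ge0$, so $\Psi$ is injective by \eqref{eq:sup}. For the same reason, if $\Psi(y_l)$ converges in $L^r$, then $y_l$ converges in $L^\infty$. Then $y_l=\mathcal A_0^{-1}(\Psi(y_l)-cy_l-\mathcal D(y_l))$ converges in $W$. The range is therefore also closed, and equals $L^r$.
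\end{proof}

\subsection{Reduced cost functional}
By the two lemmas, \eqref{eq:state} has the unique solution $y=\Psi^{-1}(\mathcal G(u))$ in $W$ for every $u\in Z$.

\begin{theorem}\label{thm:cost}
Under Assumptions A and B, $\hat J$ belongs to $C^3(V)$ and attains its minimum. For every $u\in V$ there is $\rho>0$ such that
\begin{equation}\label{eq:garding}
\langle\hat J''(u)\phi,\phi\rangle+\rho\|\phi\|^2\ge\frac\lambda2\|\phi\|_V^2,\qquad\phi\in V.
\end{equation}
\end{theorem}

\begin{proof}
We have $\hat J=\frac\lambda2\|\cdot\|_V^2+\Phi$, where $\Phi(u):=\frac12\|\Psi^{-1}(\mathcal G(u))-y_d\|^2$ is $C^3$ on $Z$. Hence $\hat J\in C^3(V)$ and $|\Phi''(u)[\phi,\phi]|\le C(u)\|\phi\|_Z^2$. Since $V\hookrightarrow Z$ is compact and $Z\hookrightarrow L^2$, Ehrling's inequality $\|\phi\|_Z^2\le\eta\|\phi\|_V^2+C_\eta\|\phi\|^2$ holds for every $\eta>0$. This gives \eqref{eq:garding}. Finally, a minimizing sequence is bounded in $V$. A subsequence converges weakly in $V$ and strongly in $Z$, and its limit is a minimizer.
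\end{proof}

\section{Functional high-index saddle dynamics}\label{sec:fhisd}
For any $J\in C^3(V)$, the FHiSD of \cite{DLZZ} is the following system in $V'$:
\begin{equation}\label{eq:fhisd}
\left\{
\begin{aligned}
\dot w&=-J'(w)+2\sum_{j=1}^k\langle J'(w),v_j\rangle v_j,\\
\dot v_i&=-J''(w)v_i+\langle J''(w)v_i,v_i\rangle v_i+2\sum_{j=1}^{i-1}\langle J''(w)v_i,v_j\rangle v_j,\qquad1\le i\le k.
\end{aligned}
\right.
\end{equation}
Fix a state $(w^*,v_1^*,\dots,v_k^*)\in V^{k+1}$ with $(v_i^*,v_j^*)=\delta_{ij}$, and put
\[
H:=J''(w^*),\qquad\mu_i:=\langle Hv_i^*,v_i^*\rangle,\qquad R_i\xi:=\xi-2\sum_{j=1}^i\langle\xi,v_j^*\rangle v_j^*.
\]
Each $R_i$ is a reflection of $V'$, so $R_i^2=I$. An eigenfunction of $H$ is a nonzero $e\in V$ with $He=\mu e$ in $V'$. The first hypothesis is that of \cite{DLZZ}, except that we allow zero eigenvalues:
\begin{itemize}
\item[$(\gamma_1)$] $L^2$ has an orthonormal basis of eigenfunctions of $H$.
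\end{itemize}

\begin{lemma}\label{lem:stat}
The state is stationary for \eqref{eq:fhisd} if and only if $J'(w^*)=0$ and $Hv_i^*=\mu_iv_i^*$ for $1\le i\le k$. In that case, if $(\gamma_1)$ holds, the basis can be chosen to begin with $v_1^*,\dots,v_k^*$.
\end{lemma}

\begin{proof}
Stationarity means $R_kJ'(w^*)=0$ and $R_{i-1}Hv_i^*=\mu_iv_i^*$. Apply $R_k$ and $R_{i-1}$, respectively, and note that $R_{i-1}v_i^*=v_i^*$. For the second claim, apply the Gram--Schmidt process to $v_1^*,\dots,v_k^*$ followed by the given basis, discarding zero vectors. It produces eigenfunctions, because eigenfunctions with different eigenvalues are already orthogonal.
\end{proof}

At a stationary state we fix such a basis $\{e_m\}_{m\ge1}$, with $He_m=\mu_me_m$. Since $J'(w^*)=0$, the linearization of \eqref{eq:fhisd} in the variables $z_0=\delta w$ and $z_i=\delta v_i$ is triangular:
\begin{equation}\label{eq:lin}
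\dot z_i=A_iz_i+\sum_{j=0}^{i-1}N_{ij}z_j,\qquad0\le i\le k.
\end{equation}
Here $A_0=-R_kH$ and, for $1\le i\le k$ and $1\le j<i$,
\begin{equation}\label{eq:blocks}
\begin{gathered}
A_i=\mu_iI-R_iH,\qquad N_{ij}\phi=2\mu_i(v_i^*,\phi)v_j^*,\\
N_{i0}\phi=-\tfrac12(R_{i-1}+R_i)J'''(w^*)[\phi,v_i^*,\cdot].
\end{gathered}
\end{equation}
The operators $N_{i0}$ and $N_{ij}$ are called $B_i$ and $C_{ij}$ in \cite{DLZZ}. As in \cite{YZZ,DLZZ}, we have $A_ie_m=-\sigma_{im}e_m$, where
\begin{equation}\label{eq:sigma}
\sigma_{0m}=\begin{cases}-\mu_m,&m\le k,\\ \mu_m,&m>k,\end{cases}
\qquad
\sigma_{im}=\begin{cases}-\mu_m-\mu_i,&m\le i,\\ \mu_m-\mu_i,&m>i,\end{cases}
\quad1\le i\le k.
\end{equation}

Let $E$ be the linear span of the $e_m$. It is dense in the energy space
\[
X:=\Big\{\phi\in L^2:\ \|\phi\|_X^2:=\sum_{m\ge1}(1+|\mu_m|)(\phi,e_m)^2<\infty\Big\}.
\]
Hypothesis $(\gamma_2)$ of \cite{DLZZ} requires the coupling operators to be bounded on $L^2$. Since $\|\cdot\|\le\|\cdot\|_X$, it implies the following condition, which is all that we use:
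\begin{itemize}
\item[$(\gamma_2')$] If the state is stationary, there is $M$ such that $|\langle N_{ij}\phi,\psi\rangle|\le M\|\phi\|_X\|\psi\|_X$ for all $\phi,\psi\in E$ and $0\le j<i\le k$.
\end{itemize}
By \eqref{eq:sigma} and $(\gamma_2')$, every block extends from $E$ to a bounded operator $X\to X'$. A solution of \eqref{eq:lin} has components in $C([0,\infty);L^2)\cap L^2_{\mathrm{loc}}([0,\infty);X)$ and satisfies the equations in $X'$. In particular,
\begin{equation}\label{eq:modes}
\frac d{dt}(z_i,e_m)=-\sigma_{im}(z_i,e_m)+\sum_{j<i}\langle N_{ij}z_j,e_m\rangle.
\end{equation}
These scalar equations determine $z_0,z_1,\dots,z_k$ in turn from the initial value. We give product spaces their Hilbert norms, and call \eqref{eq:lin} exponentially stable in $L^2$, with rate $\beta>0$, if there is $K$ such that every $z(0)\in(L^2)^{k+1}$ has a solution with $\|z(t)\|\le Ke^{-\beta t}\|z(0)\|$.

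For existence we use the basic theorem of J.-L. Lions on linear parabolic equations \cite[Theorem 10.9]{Br}, \cite[Chapter III]{Sh}. Let $\mathcal X\hookrightarrow\mathcal H$ be a dense embedding of separable Hilbert spaces, and let $L:\mathcal X\to\mathcal X'$ be bounded and linear with $\langle L\zeta,\zeta\rangle\le-c_0\|\zeta\|_{\mathcal X}^2$ for some $c_0>0$. Then for every initial value in $\mathcal H$, the equation $\dot\zeta=L\zeta$ has a unique solution in $C([0,\infty);\mathcal H)\cap L^2_{\mathrm{loc}}([0,\infty);\mathcal X)$. The function $\|\zeta\|_{\mathcal H}^2$ is locally absolutely continuous, with derivative $2\langle L\zeta,\zeta\rangle$.

\begin{theorem}\label{thm:main}
Let $J\in C^3(V)$ and $w^*\in V$, and let $v_1^*,\dots,v_k^*\in V$ be orthonormal in $L^2$. Assume $(\gamma_1)$, and assume $(\gamma_2)$ or only $(\gamma_2')$. Then $(a)$ and $(b)$ are equivalent.
\begin{itemize}
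\item[$(a)$] The state $(w^*,v_1^*,\dots,v_k^*)$ is stationary for \eqref{eq:fhisd}, and \eqref{eq:lin} is exponentially stable in $L^2$.
\item[$(b)$] The point $w^*$ is an index-$k$ saddle point with unstable eigenfunctions $v_1^*,\dots,v_k^*$, in the sense that $J'(w^*)=0$, $Hv_i^*=\mu_iv_i^*$ for $1\le i\le k$, and
\begin{equation}\label{eq:order}
\mu_1<\dots<\mu_k<0<\inf_{m>k}\mu_m.
\end{equation}
\end{itemize}
When they hold, the supremum of the decay rates is
\[
\alpha:=\min\Big\{\mu_2-\mu_1,\ \dots,\ \mu_k-\mu_{k-1},\ -\mu_k,\ \inf_{m>k}\mu_m\Big\}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:stat}, we may assume that the state is stationary. It remains to show that exponential stability is equivalent to \eqref{eq:order}, that is, to $\alpha>0$.

\medskip
\noindent\textbf{Part I: $\bm{(b)}$ implies $\bm{(a)}$.}
Fix $0<\beta<\alpha$. By \eqref{eq:sigma}, we have $\sigma_{im}\ge\alpha$ for all $i,m$, and $\sigma_{im}\ge|\mu_m|$ for $m>k$. Hence there is $\kappa>0$ with $\sigma_{im}\ge\beta+\kappa(1+|\mu_m|)$ for all $i,m$, which means that
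\[
\langle A_i\phi,\phi\rangle\le-\beta\|\phi\|^2-\kappa\|\phi\|_X^2,\qquad\phi\in X.
\]
Choose $\varepsilon\in(0,1]$ with $\varepsilon kM\le\kappa$, and set $\zeta_i:=\varepsilon^iz_i$. Then \eqref{eq:lin} becomes $\dot\zeta=L\zeta$, where $(L\zeta)_i=A_i\zeta_i+\sum_{j<i}\varepsilon^{i-j}N_{ij}\zeta_j$. Each index belongs to $k$ pairs $j<i$, so for $\zeta\in X^{k+1}$,
\begin{equation}\label{eq:energy}
\begin{aligned}
\langle L\zeta,\zeta\rangle
&\le-\beta\|\zeta\|^2-\kappa\|\zeta\|_X^2+\frac{\varepsilon M}2\sum_{0\le j<i\le k}\big(\|\zeta_i\|_X^2+\|\zeta_j\|_X^2\big)\\
&\le-\beta\|\zeta\|^2-\frac\kappa2\|\zeta\|_X^2.
\end{aligned}
\end{equation}
By Lions' theorem a solution exists for every initial value, and $\frac d{dt}\|\zeta\|^2\le-2\beta\|\zeta\|^2$. Therefore $\|z(t)\|\le\varepsilon^{-k}e^{-\beta t}\|z(0)\|$.

\medskip
\noindent\textbf{Part II: $\bm{(a)}$ implies $\bm{(b)}$.}
Let \eqref{eq:lin} be stable with rate $\beta$. Given $i$ and $m$, take $z_i(0)=e_m$ and all other initial components zero. By \eqref{eq:modes}, $z_0,\dots,z_{i-1}$ vanish and $z_i(t)=e^{-\sigma_{im}t}e_m$. Thus $\sigma_{im}\ge\beta$. Applying this to the entries $\sigma_{0m}$ and $\sigma_{i,i+1}$ of \eqref{eq:sigma} gives $\alpha\ge\beta>0$. The two parts also prove the assertion about the rates.
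\end{proof}

\begin{remark}[Notion of solution]
Under $(\gamma_2)$, solutions in \cite{DLZZ} are given by Duhamel's formula, which is the integrated form of \eqref{eq:modes}. They therefore coincide with the solutions found in Part I. Part II uses only \eqref{eq:modes}. So Theorem~\ref{thm:main} holds for that notion of solution too.
\end{remark}

\begin{remark}[Meaning of statement $(b)$]\label{rem:reading}
In \cite[Theorem 3.2]{DLZZ}, statement $(b)$ asks only for an index-$k$ saddle point and eigenfunctions belonging to its negative eigenvalues. The proof there takes this to mean \eqref{eq:order}. The strict ordering is an explicit hypothesis in \cite{LYZ}. Part II shows that no weaker reading is possible. For example, let $\Omega=(0,\pi)$ and $J(w)=\frac12\|w'\|^2-\frac52\|w\|^2$, so that $w^*=0$ has index two. If $v_1^*$ and $v_2^*$ are multiples of $\sin2x$ and $\sin x$, in this order, then $\sigma_{12}=-3$ and $(a)$ fails.

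The index must also be counted by eigenvalues. This count is the Morse index if $E$ is dense in $V$, but $(\gamma_1)$ alone does not make the two agree. On the same interval, take $k=1$, $v_1^*(1)=0$ and $J(w)=\frac12\|w\|^2-(w,v_1^*)^2-w(1)^2$. Functions in $V$ vanishing at $x=1$ supply an eigenbasis with eigenvalues $-1,1,1,\dots$. Hence $(a)$ holds at $w^*=0$, although the Morse index is two.
\end{remark}

\begin{remark}[Repeated or unordered eigenvalues]
Keep $(\gamma_1)$ and $(\gamma_2')$, and suppose that a stationary state satisfies only $\mu_1,\dots,\mu_k<0<\inf_{m>k}\mu_m$. Let $Q:=\frac12(I+R_k)$, which removes the components along $v_1^*,\dots,v_k^*$. It commutes with each $A_i$, and $QN_{ij}=0$ for $j\ge1$. Thus $(z_0,Qz_1,\dots,Qz_k)$ obeys a closed triangular system, which involves only the $\sigma_{im}$ with $i=0$ or $m>k$. These have a positive infimum, so Part I shows that this system is exponentially stable. In other words, the position and the span of the directions are linearly stable without any ordering. See \cite{HG,SZZZ} for finite-dimensional results in terms of the span.
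\end{remark}

\section{Effectiveness of FHiSD for optimal control}\label{sec:application}
For the reduced cost functional the energy space is $V$ itself, so $(\gamma_2')$ requires no estimate.

\begin{theorem}\label{thm:control}
Let Assumptions A and B hold, let $u^*\in V$, and let $v_1^*,\dots,v_k^*\in V$ be orthonormal in $L^2$. Then $(\gamma_1)$ and $(\gamma_2')$ hold for $J=\hat J$ and $w^*=u^*$, with $X=V$. Consequently, $(a)$ and $(b)$ below are equivalent.
\begin{itemize}
\item[$(a)$] The state $(u^*,v_1^*,\dots,v_k^*)$ is stationary for the FHiSD of $\hat J$, and its linearization is exponentially stable in $L^2$.
\item[$(b)$] The control $u^*$ is a non-degenerate critical point of $\hat J$ with Morse index $k$, the negative eigenvalues of $\hat J''(u^*)$ are simple, and each $v_i^*$ is an eigenfunction for the $i$th smallest one.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Part I: Hypothesis $(\gamma_1)$.}
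This step is the usual one, also taken in \cite{DLZZ}. By \eqref{eq:garding}, $s(\phi,\psi):=\langle H\phi,\psi\rangle+\rho(\phi,\psi)$ is an equivalent inner product on $V$. Define $T:L^2\to V$ by $s(Tf,\psi)=(f,\psi)$ for all $\psi\in V$. As an operator on $L^2$, $T$ is compact, self-adjoint, positive and injective. The spectral theorem gives $(\gamma_1)$, with $\mu_m+\rho\ge\lambda/2$ and $\mu_m\to\infty$.

\medskip
\noindent\textbf{Part II: Hypothesis $(\gamma_2')$.}
Any orthonormal eigenbasis satisfies $s(\phi,e_m)=(\mu_m+\rho)(\phi,e_m)$. It is therefore a complete orthogonal system in $(V,s)$, and
\begin{equation}\label{eq:parseval}
s(\phi,\phi)=\sum_{m\ge1}(\mu_m+\rho)(\phi,e_m)^2,\qquad\phi\in V.
\end{equation}
The weights $\mu_m+\rho$ and $1+|\mu_m|$ are comparable, so $X=V$ with equivalent norms. A third Fr\'echet derivative is by definition a bounded trilinear form on $V$. Hence the operators \eqref{eq:blocks} are bounded from $V$ to $V'$, which is $(\gamma_2')$.

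\medskip
By \eqref{eq:parseval}, $\langle H\phi,\phi\rangle=\sum_m\mu_m(\phi,e_m)^2$ on $V$, so the Morse index is the number of negative $\mu_m$. Since $\mu_m\to\infty$, the infimum in \eqref{eq:order} is positive exactly when all $\mu_m$ with $m>k$ are positive. The equivalence now follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
Under $(\gamma_1)$ and $(\gamma_2')$, the linear stability criterion for the FHiSD reduces to the inequality \eqref{eq:energy} and a test with single eigenfunctions. The control problem enters only through $C^3$ regularity and the G\aa rding inequality. Theorem~\ref{thm:control} therefore holds, with the same proof, for every $C^3$ functional on $H_0^1(\Omega)$ whose Hessian at the given point satisfies such an inequality. As in \cite{DLZZ}, the results concern the linearized system. Well-posedness and convergence of the nonlinear flow \eqref{eq:fhisd} are not addressed here.

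\end{document}
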